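# How much of a hierarchical tree can penalty weights encode?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hierarchical scores enter a tree of covariates into model selection through one penalty weight per covariate. The aim is that close covariates be selected or dropped together more often than distant ones. We ask by what margin these probabilities can differ when only the scores distinguish the covariates. For the weighted Lasso and elastic net with Gaussian errors, we prove a finite-sample four-point inequality for joint selection probabilities. It implies a Kraft-type inequality: the margins of the clusters, each multiplied by a Farey denominator determined by its position in the tree, sum to at most 2. The same holds for weighted thresholding, where the condition is also sufficient, up to an absolute constant, on every binary tree. The best common margin is therefore of order $K^{-3/2}$ for the most favourable tree with $K$ minimal clusters, exactly $2/(3^h-1)$ for the balanced tree of height $h$, and $m^{-(1/2+o(1))\log_2m}$ for the least favourable tree on $m$ covariates. Random scores attain the optimal order $1/h$ on every tree.

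**Keywords and phrases:** Farey fractions, grouping property, hierarchical scores, Supnick matrix, variable selection.

## 1. Introduction

We work with the regression model

$$\mathbf y=\mathbf X\beta^0+\varepsilon, \tag{1.1}$$

where $\mathbf X=(\mathbf x_1,\ldots,\mathbf x_p)$ is a fixed $n\times p$ matrix with $\|\mathbf x_j\|_2^2=n$ and, unless stated otherwise, $\varepsilon\sim N(0,\sigma^2I)$ with $\sigma>0$. Many variants of the Lasso (Tibshirani, 1996) are designed to treat related covariates alike. Among them are the elastic net (Zou and Hastie, 2005), OSCAR (Bondell and Reich, 2008), the pairwise elastic net (Lorbert et al., 2010) and ordered weighted $l_1$ penalties (Figueiredo and Nowak, 2016). When relatedness is described by a tree, Qiao, Lian and Xie (2016) convert the tree into positive *hierarchical scores* $s_j$ and define the hierarchical elastic net (HEnet)

$$\hat\beta=\operatorname{argmin}_\beta\ \|\mathbf y-\mathbf X\beta\|_2^2+\lambda_1\sum_{j=1}^p\frac{|\beta_j|+\delta\beta_j^2}{s_j}. \tag{1.2}$$

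We also consider the weighted elastic net in the form used by Zou and Zhang (2009),

$$\hat\beta=\operatorname{argmin}_\beta\ \|\mathbf y-\mathbf X\beta\|_2^2+\lambda_1\sum_{j=1}^p\frac{|\beta_j|}{s_j}+\lambda_2\|\beta\|_2^2. \tag{1.3}$$

Here $\lambda_1>0$ and $\delta,\lambda_2\ge0$. Both reduce to the weighted Lasso when the quadratic penalty vanishes.

The scores are meant to produce a *hierarchical grouping property* (P2 in Definition 2.2 of Qiao et al.). If $\mathbf x_i$ is equally correlated with $\mathbf x_j$ and $\mathbf x_k$ but closer to $\mathbf x_j$ in the tree, then it should share the selection outcome of $\mathbf x_j$ with higher probability. Qiao et al. estimate such probabilities by simulation. In their theory they explicitly substitute a comparison of upper bounds on $|\hat\beta_i-\hat\beta_j|$ and $|\hat\beta_i-\hat\beta_k|$. The other grouping theorems cited above are also deterministic statements about coefficients.

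On the probabilistic side, Zhou (2014) and Ewald and Schneider (2020) give the exact law of the weighted Lasso. Faletto and Bien (2022) show asymptotically that the Lasso chooses one of two nearly identical proxies at random. We know of no work on the following question:

- Over all choices of scores, by how much can the probability of being grouped be higher inside the clusters of a given tree than across them?

The answer is arithmetic. Each cluster $C$ receives a Farey denominator $q(C)$, and its probability margin $\gamma(C)$ is constrained by

$$\sum_Cq(C)\gamma(C)\le2.$$

Conversely, on a binary tree, any margins for which this sum is below an absolute constant are attained by HEnet for a suitable exchangeable law of the coefficients. The inequality thus plays the role that Kraft's inequality plays for prefix codes. It holds in finite samples for (1.3) with correlated covariates and for (1.2) with orthogonal covariates. For (1.2) with correlated covariates it holds in the limit $n\to\infty$.

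Section 1.1 fixes notation. Section 2 treats fixed scores, and Section 3 shows that random scores can do much better. Section 4 discusses the scope of the results. The proofs are collected in the Appendix.

### 1.1. Terminologies and notations

Let $V$ be a set of $m$ covariates. A *hierarchy* $\mathcal H$ is a family of subsets of $V$, called *clusters*, which have at least two elements, are pairwise nested or disjoint, and include $V$. Clusters other than $V$ are *proper*, and we assume that one exists. A tree defines a hierarchy through the sets of members of $V$ below its nodes. The *children* of a cluster are the maximal clusters strictly inside it. The *depth* of $V$ is 0, depth increases by one from parent to child, and the *height* $h$ is the largest depth.

A hierarchy is *binary* if each cluster is of one of three kinds:

- a *minimal* cluster, which has no children;
- a *fork*, which is the union of two children;
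- the union of one child and one further covariate, called a *lone* covariate.

This covers the trees of Qiao et al., with one or several covariates per terminal node. We write $K$ for the number of minimal clusters. A binary hierarchy is *balanced* if it has no lone covariates and all minimal clusters have depth $h$.

## 2. Hierarchical grouping when the scores are fixed

### 2.1. Grouping margins

Let $I_j$ be the indicator that covariate $j$ is selected, and put $d_{ij}=P(I_i\ne I_j)$.

**Definition 2.1 (Grouping margin).** The margin of a proper cluster $C$ is

$$\gamma(C)=\min\{d_{ik}-d_{ij}:\ i,j\in C,\ i\ne j,\ k\in V\setminus C\}.$$

For equally correlated covariates, P2 read literally says that every margin is positive. In cluster analysis, sets with positive margin are known as Apresjan clusters; see Bryant and Berry (2001).

Even positivity is not automatic. Suppose that the $I_j$ are independent, as they are for HEnet with orthogonal columns and fixed $\beta^0$. With $u_j=2EI_j-1$ we have $d_{ik}-d_{ij}=u_i(u_j-u_k)/2$. A cluster with positive margin must then contain all the maximizers of $u$ or all its minimizers, so no scores can serve three disjoint clusters.

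To isolate what the scores contribute, we require the covariates in $V$ to be otherwise interchangeable. We use two settings.

**S1 (Correlated regression).** Selection is by (1.3), and $\mathbf X^T\mathbf X+\lambda_2I$ is positive definite. The columns indexed by $V$ are distinct, and $\mathbf X^T\mathbf X$ and $\beta^0$ are invariant under permutations of $V$.

**S2 (Weighted thresholding).** $I_j=1\{T_j>1/s_j\}$, where $(T_j)_{j\in V}$ is exchangeable.

For example, S1 covers an equicorrelated design with any fixed $\beta^0$ when $V$ is the set of unimportant covariates. Setting S2 covers weighted Bonferroni tests and weighted marginal screening with exchangeable statistics. It also covers HEnet with orthogonal columns and random exchangeable coefficients, where $T_j=2|\mathbf x_j^T\mathbf y|/\lambda_1$. Random coefficients are always taken independent of $\varepsilon$.

### 2.2. A four-point inequality

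**Theorem 2.1 (Four-point inequality).** *Under S1 or S2, any distinct $i,j,k,l\in V$ with $s_i\ge s_j\ge s_k\ge s_l$ satisfy*

$$d_{ij}+d_{kl}\ \le\ d_{ik}+d_{jl}\ \le\ d_{il}+d_{jk}. \tag{2.1}$$

*Under S1, both inequalities are strict if $\mathbf X$ has full column rank and the four scores are distinct.*

Matrices satisfying (2.1) are the Supnick matrices of the travelling salesman literature (Supnick, 1957; Burkard et al., 1996). Under S2 the inequality is elementary. Under S1 the covariates compete to enter the model, and the proof uses a reflection of $\mathbf X^T\mathbf y$ that exchanges two fitted coefficients and preserves all the others. It is in the spirit of the transposition arguments of Hollander et al. (1977).

The inequality extends to HEnet in the asymptotic regime of Knight and Fu (2000). Normal errors and exact symmetry of the design are not needed there.

**Corollary 2.1.** *In (1.2), fix $p$, $\delta$, the scores, and a vector $\beta^0$ that vanishes on $V$. Suppose that $\mathbf X^T\mathbf X/n\to\Sigma$, where $\Sigma$ is positive definite and invariant under permutations of $V$. Suppose also that $\mathbf X^T\varepsilon/\sqrt n\Rightarrow N(0,\sigma^2\Sigma)$ and $\lambda_1/\sqrt n\to\lambda\in(0,\infty)$. Then the $d_{ij}$, $i,j\in V$, converge, and their limits satisfy (2.1).*

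### 2.3. Construction of Farey denominators

An *ordering* of $\mathcal H$ lists the children of each cluster from left to right. Give each cluster a left label $a_C$ and a right label $b_C$, starting from $a_V=b_V=1$. If $C$ has children $C_1,\ldots,C_t$, set $a_{C_1}=a_C$ and $b_{C_t}=b_C$, and set all other labels of these children equal to $a_C+b_C$. Thus an only child inherits both labels, and at a fork

$$(a,b)\ \longmapsto\ (a,a+b)\ \text{ and }\ (a+b,b). \tag{2.2}$$

This is the Stern–Brocot rule (Graham et al., 1994, Section 4.5). If $V$ is given the interval $[0/1,1/1]$ and each fork cuts its interval at the mediant, the labels are the denominators of the endpoints. Define

$$q(C)=\min(a_C,b_C),\qquad F(\mathcal H)=\min_{\text{orderings}}\ \sum_{C\text{ proper}}q(C).$$

For example, in the balanced hierarchy on four pairs, the two halves have $q=1,1$ and the four pairs have $q=1,2,2,1$. Hence $F=8$.

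### 2.4. Theoretical results

**Theorem 2.2 (Kraft-type inequality).** *Let $d$ be a symmetric matrix with entries in $[0,1]$ that satisfies (2.1). If every proper cluster of a hierarchy $\mathcal H$ has positive margin, then for some ordering of $\mathcal H$,*

$$\sum_{C\text{ proper}}q(C)\gamma(C)\le2. \tag{2.3}$$

The hierarchy need not be binary. So if P2 holds for only some clusters of a tree, (2.3) applies to the hierarchy formed by those clusters.

**Theorem 2.3 (Converse).** *There is an absolute constant $c>0$ with the following property. Let $\mathcal H$ be an ordered binary hierarchy on $V=\{1,\ldots,p\}$, and let positive numbers $\gamma_C$ satisfy*

$$\sum_{C\text{ proper}}q(C)\gamma_C<c.$$

*Fix $\delta>0$ and an equicorrelated design with correlation $\rho\in[0,1)$. Then there are scores, a value of $\lambda_1$ and an exchangeable law of $\beta^0$ for which HEnet has $\gamma(C)\ge\gamma_C$ for every proper $C$.*

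*If there are no lone covariates, $c=1/2$ suffices. If $\mathcal H$ is balanced and the $\gamma_C$ are equal, $c=2$ suffices. In this last case the margins can also be attained under S1 with $\beta^0=0$, for suitable $\rho$ and tuning parameters.*

Let $\gamma^*(\mathcal H)$ be the supremum of $\min_C\gamma(C)$ over all scores and all instances of S1 or S2. The case $\rho=0$ of Theorem 2.3 belongs to S2. Therefore every binary hierarchy satisfies

$$\frac{c}{F(\mathcal H)}\le\gamma^*(\mathcal H)\le\frac{2}{F(\mathcal H)}. \tag{2.4}$$

It remains to evaluate $F$. Let $F_K$ be the sum of the $K-1$ smallest denominators, with multiplicity, of the reduced fractions in $(0,1)$.

**Theorem 2.4 (Best, balanced and worst trees).**

*(i) The minimum of $F(\mathcal H)$ over binary hierarchies with $K$ minimal clusters is*

$$F_K=\Big(\frac{2\pi}{3\sqrt3}+o(1)\Big)K^{3/2}.$$

*(ii) A balanced hierarchy of height $h$ has $F(\mathcal H)=3^h-1$ and $\gamma^*(\mathcal H)=2/(3^h-1)$.*

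*(iii) The maximum of $F(\mathcal H)$ over binary hierarchies on $m$ covariates is $m^{(1/2+o(1))\log_2m}$.*

The minimum in (i) is attained by a truncation of the Stern–Brocot tree. For large $K$, a balanced tree is much less favourable, since its margin is of order $K^{-\log_23}$.

The bounds already matter at moderate sizes. The lupus example of Qiao et al. has 28 gene modules. There are exactly 27 reduced fractions in $(0,1)$ with denominator at most 9, and $F_{28}=176$. Thus, under S1 or S2, every binary tree on 28 modules has a cluster with margin at most $1/88$, whatever the scores.

## 3. Hierarchical grouping when the scores are random

The obstruction above comes from committing to one ordering of the scores. Independent random penalty weights were used for a different purpose by Meinshausen and Bühlmann (2010). Here we let their dependence follow the tree. The scores are drawn independently of the data, and probabilities include this draw.

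**R1.** Fix $s'>s''>0$ and draw $U$ uniformly from $\{1,\ldots,h\}$. Partition $V$ into the clusters of depth $U$ and the remaining singletons. Give each block the score $s'$ or $s''$ by an independent fair coin toss.

**R2.** For a balanced hierarchy whose minimal clusters have equal size, take scores that strictly decrease from left to right. Permute them by a uniformly random permutation of $V$ that preserves $\mathcal H$.

**Theorem 3.1 (Random scores).**

*(i) Every selection procedure has $\min_C\gamma(C)\le1/h$.*

*(ii) Under S2 with R1, all covariates have the same selection probability, and every proper cluster has margin $\chi/(2h)$, where $\chi=P\{T_i,T_j\in(1/s',1/s'']\}$ for $i\ne j$.*

*(iii) Under S1 with R2 and $\mathbf X$ of full column rank, every proper cluster has positive margin.*

If the $T_j$ are positive, $\chi$ can be made arbitrarily close to 1, so R1 comes arbitrarily close to half of the universal bound. On balanced trees this replaces the order $3^{-h}$ by $1/h$. Part (iii) gives the literal property P2 for the correlated Lasso at every noise level and every value of the tuning parameters.

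## 4. Concluding remarks

We have determined, up to an absolute constant, which grouping margins fixed scores can produce on any binary tree. The results do not contradict the coefficient bounds of Qiao et al. (2016). They show how small the corresponding differences in probability must be in a large tree.

Three limitations should be stated. First, for HEnet with both $\delta>0$ and correlated columns, we have proved (2.1) only in the limit, because unequal ridge weights break the symmetry used by the reflection. Second, the converse uses a coefficient law tailored to the tree. Within S1 we have proved sharpness only for balanced trees, and the margins attainable there for other trees may be smaller than (2.4) allows. Third, the bounds concern interchangeable covariates. If the design or the signal already follows the tree, it can produce large margins without help from the scores.

## Appendix

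### A.1. Proof of Theorem 2.1

Since $d_{ij}=EI_i+EI_j-2EI_iI_j$,

$$2E[(I_i-I_j)(I_k-I_l)]=d_{il}+d_{jk}-d_{ik}-d_{jl}.$$

It is enough to prove that, for distinct indices,

$$E[(I_i-I_j)(I_k-I_l)]\ge0\quad\text{whenever }s_i\ge s_j,\ s_k\ge s_l. \tag{A.1}$$

Indeed, (A.1) is the second inequality of (2.1), and applied to the pairs $(i,l)$ and $(j,k)$ it gives the first.

Under S2, $EI_iI_k$ is the common bivariate survival function of the statistics, evaluated at $(1/s_i,1/s_k)$. The left side of (A.1) is therefore the probability of the rectangle $(1/s_i,1/s_j]\times(1/s_k,1/s_l]$, which is nonnegative.

For S1 we prove a slightly more general statement. Let $G$ be positive definite, let $w_t\ge0$, and put

$$\mathbf b(z)=\operatorname{argmin}_{\mathbf b}\Big\{\tfrac12\mathbf b^TG\mathbf b-z^T\mathbf b+\sum_tw_t|b_t|\Big\},\qquad I_t=1\{b_t(z)\ne0\}. \tag{A.2}$$

Let $z\sim N(\mu,\Omega)$. Suppose that $G,\mu,\Omega$ are invariant under the transpositions $\tau=(i\ j)$ and $\tau'=(k\ l)$, and that $u=z_i-z_j$ and $u'=z_k-z_l$ have positive variance. We claim that the expectation in (A.1) is nonnegative whenever $\Delta=w_j-w_i\ge0$ and $\Delta'=w_l-w_k\ge0$. Setting S1 is the case $G=\mathbf X^T\mathbf X+\lambda_2I$, $z=\mathbf X^T\mathbf y$ and $w_t=\lambda_1/(2s_t)$.

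By invariance, $v=e_i-e_j$ and $v'=e_k-e_l$ are eigenvectors of both $G$ and $\Omega$, and they are orthogonal to $\mu$. Hence $u$, $u'$ and the projection $\zeta$ of $z$ onto $\{v,v'\}^\perp$ are independent. Moreover $u$ and $u'$ have centred normal densities, say $f_1$ and $f_2$. Let $Q$ be the product of Lebesgue measure in $(u,u')$ and the law of $\zeta$.

The optimality conditions say that $\mathbf b=\mathbf b(z)$ if and only if $g=z-G\mathbf b$ satisfies

$$|g_t|\le w_t\ \text{ for all }t,\qquad g_t=w_t\operatorname{sgn}(b_t)\ \text{ if }b_t\ne0. \tag{A.3}$$

Fix signs $\theta,\theta'\in\{-1,1\}$. For $x\in\{i,j\}$ and $x'\in\{k,l\}$, let $E_{xx'}$ be the set of $z$ for which $b_x$ has sign $\theta$, $b_{x'}$ has sign $\theta'$, and the other two of the four coefficients vanish. The expectation in (A.1) is the sum over $\theta,\theta'$ of

$$P(E_{ik})-P(E_{jk})-P(E_{il})+P(E_{jl}). \tag{A.4}$$

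Consider the reflection

$$\Phi z=\tau z-\theta\Delta v.$$

It sends $u$ to $-u-2\theta\Delta$ and fixes $u'$ and $\zeta$, so it is an involution that preserves $Q$. Also $\Phi z-G\tau\mathbf b=\Phi g$, and $\Phi g$ is obtained from $g$ by the replacement

$$(g_i,g_j)\longmapsto(g_j-\theta\Delta,\ g_i+\theta\Delta).$$

If $z\in E_{jx'}$, then $g_j=\theta w_j$ and $|g_i|\le w_i$. The new pair has first entry $\theta w_i$ and second entry at most $w_j$ in absolute value. By (A.3), $\mathbf b(\Phi z)=\tau\mathbf b(z)$.

Conversely, if $z\in E_{ix'}$, the new pair has second entry $\theta w_j$. In this case (A.3) holds for $\tau\mathbf b$ at $\Phi z$ exactly when $z$ lies in

$$H=\{z:|g_j(z)-\theta\Delta|\le w_i\}.$$

Thus $\Phi E_{jx'}=E_{ix'}\cap H$, and on these sets $\Phi$ leaves $g_k$ and $g_l$ unchanged. Defining $\Phi'$ and $H'$ in the same way for $(k,l)$, we obtain

$$\Phi E_{jk}=E_{ik}\cap H,\qquad\Phi'E_{il}=E_{ik}\cap H',\qquad\Phi\Phi'E_{jl}=E_{ik}\cap H\cap H'.$$

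Consequently (A.4) equals

$$\int_{E_{ik}}\big\{f_1(u)-1_Hf_1(u+2\theta\Delta)\big\}\big\{f_2(u')-1_{H'}f_2(u'+2\theta'\Delta')\big\}\,dQ. \tag{A.5}$$

Write $Gv=\kappa v$, where $\kappa>0$. On $E_{ik}$,

$$\theta u=\theta v^T(g+G\mathbf b)=w_i-\theta g_j+\kappa|b_i|>-\Delta.$$

Hence $(u+2\theta\Delta)^2-u^2=4\Delta(\theta u+\Delta)\ge0$, and the first factor in (A.5) is nonnegative. The same argument applies to the second factor, which proves the claim.

If $\Delta,\Delta'>0$, both factors are positive. The set $E_{ik}$ then has nonempty interior: in (A.3), take all coefficients other than $b_j,b_l$ nonzero, with $|g_j|<w_j$ and $|g_l|<w_l$. So (A.5) is positive when $\Omega$ is nonsingular. ∎

### A.2. Proof of Corollary 2.1

Put $\mathbf b=\sqrt n(\beta-\beta^0)$ and $S=\operatorname{diag}(s_j)$. Consider the open region where $\beta_j$ has the sign of $\beta_j^0$ whenever $\beta_j^0\ne0$. There, half the objective of (1.2) equals that of (A.2), up to a constant, with

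$$G_n=\frac{\mathbf X^T\mathbf X+\lambda_1\delta S^{-1}}n,\qquad w_{nj}=\frac{\lambda_11\{\beta_j^0=0\}}{2\sqrt n\,s_j},$$

$$z_n=\frac{\mathbf X^T\varepsilon}{\sqrt n}-\frac{\lambda_1}{2\sqrt n}S^{-1}\{\operatorname{sgn}(\beta^0)+2\delta\beta^0\}.$$

The minimizer of this instance of (A.2) is $O_P(1)$. With probability tending to one it lies in that region, and then by convexity it equals $\sqrt n(\hat\beta-\beta^0)$.

Now $(G_n,z_n,w_n)\Rightarrow(\Sigma,z,w)$, where $z$ is nonsingular Gaussian with mean zero on $V$ and $w_j=\lambda/(2s_j)$ on $V$. By (A.3), the support of the minimizer is locally constant in $(G,z,w)$ wherever $|g_t|<w_t$ for all $t$ with $b_t=0$. For the limiting $G$ and $w$, this excludes only values of $z$ in finitely many hyperplanes. The selection indicators on $V$ therefore converge in distribution to those of the limiting problem, to which the claim in A.1 applies. ∎

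### A.3. Proof of Theorem 2.2

*Step 1: the ordering.* Enumerate $V$ by decreasing score. Let $A$ and $B$ be disjoint clusters, with first and last elements $i,j$ and $k,l$ respectively. Positivity of the margins makes $d_{ij}+d_{kl}$ strictly smaller than both $d_{ik}+d_{jl}$ and $d_{il}+d_{jk}$. By (2.1), $\{i,j\}$ must be the first two or the last two of the four indices. So one of $A,B$ lies entirely before the other. This defines an ordering of $\mathcal H$.

*Step 2: chains.* Let $A_1\subsetneq\cdots\subsetneq A_t$ be proper clusters, and let $i\ne j$ be in $A_1$ and $k\notin A_t$. Choosing one covariate in each $A_{r+1}\setminus A_r$ and applying Definition 2.1 successively gives

$$d_{ik}\ge d_{ij}+\gamma(A_1)+\cdots+\gamma(A_t). \tag{A.6}$$

The *core* $C^0$ of a cluster $C$ is found by descending from $C$ as long as the current cluster has exactly one child. Let $\Gamma(C)$ be the sum of $\gamma(C')$ over proper clusters with $C^0\subseteq C'\subseteq C$. All of these have the same labels as $C$.

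*Step 3: superadditivity.* Number the minimal clusters $1,\ldots,K$ from left to right, and choose two representatives in each. For $f\ne g$, let $\bar d_{fg}$ be the average of $d$ over the four pairs formed by a representative of $f$ and one of $g$. Let $\bar d_{ff}$ be the value of $d$ between the two representatives of $f$. Put $\psi(f,g)=\bar d_{fg}-\bar d_{ff}$.

For $i<j<k<l$, (2.1) shows that $d_{il}+d_{jk}$ is at least the mean of the other two sums. Take $j,k$ to be the representatives of a minimal cluster $g$. Averaging over representatives $i,l$ of minimal clusters $f,f'$ on opposite sides of $g$ gives $\bar d_{ff'}+\bar d_{gg}\ge\bar d_{fg}+\bar d_{gf'}$. Equivalently,

$$\psi(f,f')\ge\psi(f,g)+\psi(g,f') \tag{A.7}$$

whenever $g$ lies between $f$ and $f'$, in either direction. The cases $g=f$ and $g=f'$ are trivial.

*Step 4: the recursion.* If $f$ and $g$ are the first and last minimal clusters in $C$, put $R(C)=\psi(f,g)$ and $L(C)=\psi(g,f)$. For a minimal cluster $f'$ outside $C$, averaging (A.6) gives

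$$\psi(g,f')\ge L(C)+\Gamma(C),\qquad\psi(f,f')\ge R(C)+\Gamma(C).$$

Suppose that $C^0$ has children $C_1,\ldots,C_t$ with $t\ge2$. Traversing them in each direction and using (A.7), we get

$$R(C)\ge\sum_{r}R(C_r)+\sum_{r<t}\{L(C_r)+\Gamma(C_r)\},$$

$$L(C)\ge\sum_{r}L(C_r)+\sum_{r>1}\{R(C_r)+\Gamma(C_r)\}.$$

Multiply these by $a_C$ and $b_C$ and add. By the definition of the labels,

$$a_CR(C)+b_CL(C)\ge\sum_r\big\{a_{C_r}R(C_r)+b_{C_r}L(C_r)+q(C_r)\Gamma(C_r)\big\}.$$

If $C^0$ is minimal, then $R(C)=L(C)=0$. Induction therefore yields

$$\sum_{C\text{ proper}}q(C)\gamma(C)\le R(V)+L(V)+\Gamma(V).$$

Finally, $L(V)\le1$. By (A.6), $d_{ij}+\Gamma(V)\le1$ for distinct $i,j\in V^0$, so $R(V)+\Gamma(V)\le1$. ∎

### A.4. Proof of Theorem 2.3

Write $W=\sum_Cq(C)\gamma_C$, and define $\Gamma_C$ from the prescribed numbers $\gamma_C$ as in A.3. We represent the covariates by a path in the plane and convert the path into a probability model.

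*Step 1: from a path to probabilities.* For points $P=(\xi,\eta)$ and $P'=(\xi',\eta')$, put

$$D(P,P')=\max(\eta'-\xi,\ \eta-\xi').$$

Let $P_1,\ldots,P_p$ have steps $P_{t+1}-P_t=(\ell_t,r_t)$, each either zero or with $\ell_t+r_t>0$. Then $D(P_i,P_j)=\eta_j-\xi_i$ for $i<j$. Give a nonzero step the *cost*

$$\omega_t=\frac{2\max(\ell_t,r_t)^2}{\ell_t+r_t},$$

and give a zero step the cost 0. Suppose that $\sum_t\omega_t\le1$. We construct exchangeable integers $N_1,\ldots,N_p$ such that the indicators $1\{N_j\ge j\}$ satisfy

$$d_{ij}=\text{constant}+D(P_i,P_j),\qquad i\ne j. \tag{A.8}$$

Choose step $t$ with probability $\omega_t$. With the remaining probability, set all $N_j=0$. Given $t$, draw the $N_j$ independently. Each equals $t$ with probability

$$\pi_t=\frac{\ell_t+r_t}{2\max(\ell_t,r_t)},$$

and otherwise equals $p$ if $r_t\ge\ell_t$ and $0$ if $r_t<\ell_t$.

Suppose that $r_t\ge\ell_t$. For $i<j$, the conditional probability of disagreement is $0$, $\pi_t$ or $2\pi_t(1-\pi_t)$, according as $j\le t$, $i\le t<j$ or $t<i$. Multiplied by $\omega_t$, these become $0$, $r_t$ and $r_t-\ell_t$. If $r_t<\ell_t$, the corresponding values are $\ell_t-r_t$, $\ell_t$ and $0$. In both cases the contribution to $d_{ij}$ is a constant plus $r_t1\{j>t\}-\ell_t1\{i>t\}$. Summing over $t$ proves (A.8).

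*Step 2: the path.* The *word* of a cluster records the left and right choices made at the forks strictly above it. Let $\nu(C)$ be the number of runs of equal letters in this word. For a child $A$ of a fork, put $\alpha_A=\nu(A)^{-2}$.

For each core $C$ we construct a path, with one point per covariate of $C$, that runs from $(0,0)$ to a point $(L_C,R_C)$ and stays in $[0,L_C]\times[0,R_C]$. Any other cluster takes the values $L,R$ of its core. For a minimal cluster, all the points are $(0,0)$.

Let $C$ be a fork with left child $A$ and right child $B$. Set

$$\begin{aligned}r_C&=(1+\alpha_A)L_A+\Gamma_A,&\qquad R_C&=R_A+r_C+R_B,\\ \ell_C&=(1+\alpha_B)R_B+\Gamma_B,&L_C&=L_A+\ell_C+L_B.\end{aligned} \tag{A.9}$$

Let $A^0\subsetneq A^1\subsetneq\cdots$ be the clusters from the core of $A$ up to $A$, and define $B^0,B^1,\ldots$ likewise. The path of $C$ has four consecutive parts:

1. the path of $A^0$;
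2. the lone covariates in $A^t\setminus A^{t-1}$, in increasing order of $t$, at the points $\big(0,\ R_A+(1+\alpha_A)L_A+\Gamma_{A^{t-1}}\big)$;
3. the lone covariates in $B^t\setminus B^{t-1}$, in decreasing order of $t$, at the points $\big(L_A+\Gamma_B-\Gamma_{B^{t-1}},\ R_C\big)$;
4. the path of $B^0$, translated by $(L_A+\ell_C,\ R_A+r_C)$.

All these points lie in the required rectangle. If $V\ne V^0$, we append the remaining lone covariates to the path of $V^0$ as in part 2, with $A=V$ and $\alpha_V=1$.

*Step 3: the margins.* Put $M_t=R_A+(1+\alpha_A)L_A+\Gamma_{A^t}-\gamma_{A^t}$. Every point of $A^t$ has $\xi\ge0$ and $\xi+\eta\le M_t$. Every point $P''$ of $C\setminus A^t$ has $\eta''\ge M_t+\gamma_{A^t}$. For points $P=(\xi,\eta)$ and $P'$ of $A^t$, it follows that

$$D(P,P')\le M_t-\xi\le D(P,P'')-\gamma_{A^t}. \tag{A.10}$$

The map $(\xi,\eta)\mapsto(R_C-\eta,\ L_C-\xi)$ changes $D$ by a constant and exchanges the roles of $A$ and $B$. So the same margin inequality holds for each $B^t$. The argument for $A^t$ also covers the proper clusters that contain $V^0$.

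Translations change $D$ only by a constant, so these inequalities persist at later stages of the construction. Each proper cluster thus has its prescribed margin against the other members of its parent. Chaining as in (A.6) extends this to all covariates outside it.

*Step 4: the cost.* Consider the steps introduced at a fork $C$. Their coordinate sums are positive and add up to $\ell_C+r_C$. They have nonnegative coordinates, except possibly for

$$\big(-L_A,\ (1+\alpha_A)L_A+\gamma_{A^0}\big)\quad\text{and}\quad\big((1+\alpha_B)R_B+\gamma_{B^0},\ -R_B\big).$$

For every one of them, the larger coordinate is at most $2/\min(\alpha_A,\alpha_B)$ times the coordinate sum. Since $\nu(A),\nu(B)\le\nu(C)+1$, their total cost is at most

$$8\{\nu(C)+1\}^4(\ell_C+r_C). \tag{A.11}$$

Similarly, the steps appended above $V^0$ cost at most $8(L_V+\Gamma_V)$.

By (A.9), for any $x,y$,

$$\begin{aligned}xR_C+yL_C={}&xR_A+\{y+(1+\alpha_A)x\}L_A+x\Gamma_A\\&+\{x+(1+\alpha_B)y\}R_B+yL_B+y\Gamma_B.\end{aligned} \tag{A.12}$$

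Start with $(x,y)=(a_C,b_C)$ and iterate downwards. During $t$ left choices within the $\nu$th run, the coefficients change from $(x,y)$ to $(x,\ y+t(1+\nu^{-2})x)$, while the labels change from $(a,b)$ to $(a,b+ta)$. Right choices are symmetric. So the $\nu$th run multiplies $\max(x/a,y/b)$ by at most $1+\nu^{-2}$. Since $\prod_{\nu\ge1}(1+\nu^{-2})=\sinh(\pi)/\pi<4$, every cluster $C$ satisfies

$$a_CR_C+b_CL_C\le4\sum_{C'\subsetneq C^0}q(C')\gamma_{C'}. \tag{A.13}$$

The value of $q$ is constant during a run. If it equals $q_\nu$ in the $\nu$th run, of length $n_\nu$, then (2.2) gives $q_{\nu+1}=n_\nu q_\nu+q_{\nu-1}$, with $q_0=q_1=1$. Hence $q(C)\ge(3/2)^{\nu(C)-1}$.

By (A.9), $L_C+R_C$ is the sum of $\ell_{C'}+r_{C'}$ over the forks $C'\subseteq C$. Apply (A.13) to the maximal clusters with $\nu(C)\ge\nu$, which are disjoint. This gives

$$\sum_{\text{forks }C:\ \nu(C)\ge\nu}(\ell_C+r_C)\le4W(2/3)^{\nu-1}.$$

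Also $L_V+\Gamma_V\le4W$. In view of (A.11), the total cost is at most $W/c$, where

$$c^{-1}=32+32\sum_{\nu\ge0}(\nu+1)^4(2/3)^{\nu-1}<\infty.$$

If there are no lone covariates, take all $\alpha_A=0$ instead. Step 3 is unchanged, and (A.12) gives $L_V+R_V=W$. The only step at a fork is $(\ell_C,r_C)$, with cost at most $2(\ell_C+r_C)$, so the total cost is at most $2W$. In the balanced case with equal $\gamma_C$, we have $\ell_C=r_C$ at every fork, and the total cost is $W/2$.

*Step 5: realization by the estimator.* The hypothesis on $W$ is strict, so we may first multiply all $\gamma_C$ by a factor slightly above 1 and keep the total cost below 1. It is then enough to approximate the probabilities (A.8). For both (1.2) and (1.3),

$$\hat\beta_j\ne0\iff\Big|\mathbf x_j^T\mathbf y-\sum_{k\ne j}\mathbf x_j^T\mathbf x_k\hat\beta_k\Big|>\frac{\lambda_1}{2s_j}. \tag{A.14}$$

Number the covariates along the path. In (1.2), take $s_j=1/j$, $\lambda_1=2M$ and

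$$\beta^0=M(\mathbf X^T\mathbf X)^{-1}(N_1+\tfrac12,\ldots,N_p+\tfrac12)^T,$$

which is exchangeable. As $M\to\infty$, $\mathbf x_j^T\mathbf y/M\to N_j+\frac12$. Comparing the objective at $\hat\beta$ and at 0 gives $\|\hat\beta\|_2\le\|\mathbf X^T\mathbf y\|_2/(M\delta)=O_P(1)$. By (A.14), $I_j=1\{N_j\ge j\}$ for all $j$ with probability tending to one.

In the balanced case with equal $\gamma_C$, we have $d_{ij}=\sum_{i\le t<j}\omega_t$. As the total cost is below 1, there are $0<t_1\le\cdots\le t_p<\infty$ with $P(t_i<|Z|\le t_j)=d_{ij}$ for $i<j$, where $Z$ is standard normal. In (1.3), take $\beta^0=0$ and $\lambda_1/(2s_j)=\sigma\sqrt n\,t_j$, and let $\rho\uparrow1$ and $\lambda_2\to\infty$. Then $\hat\beta\to0$ in probability and $\mathbf X^T\mathbf y/(\sigma\sqrt n)\Rightarrow(Z,\ldots,Z)^T$. The last assertion of the theorem now follows from (A.14). ∎

### A.5. Proof of Theorem 2.4

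(i) By the subtractive Euclidean algorithm, (2.2) puts finite words in bijection with coprime pairs $(a,b)$ of positive integers. These correspond to the reduced fractions $a/(a+b)$ in $(0,1)$. Distinct forks have distinct words, and the two children of a fork with labels $(a,b)$ contribute $a+b$ to $\sum_Cq(C)$. There are $K-1$ forks, so $F(\mathcal H)\ge F_K$.

The sum $a+b$ strictly increases when a word is extended. Hence any $K-1$ pairs with the smallest sums are the labels of the forks of a hierarchy without lone covariates, and this hierarchy attains $F_K$.

Euler's function satisfies $\sum_{t\le N}\phi(t)\sim3N^2/\pi^2$ (Hardy and Wright, 1979, Theorem 330). Partial summation gives $\sum_{t\le N}t\phi(t)\sim2N^3/\pi^2$. Eliminating $N$ yields the asymptotic formula. This count of primitive vectors is the one familiar from Jarník (1926).

(ii) Under (2.2), the four labels of the children sum to $3(a+b)$. The forks of depth $t$ therefore contribute $2\cdot3^t$ in every ordering, and $F(\mathcal H)=3^h-1$. The value of $\gamma^*$ follows from Theorems 2.2 and 2.3.

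(iii) For the upper bound, put the larger child of each fork on the left. Cut the word of a cluster after each right choice, obtaining blocks numbered $k=0,1,\ldots$. Block $k$ starts at a cluster of size at most $m2^{-k}$. It consists of $n_k$ left choices and at most one right choice, so it multiplies $\max(a,b)$ by at most $n_k+2\le m2^{-k}$. Thus

$$\log_2q(C)\le\sum_{0\le k\le\log_2m}(\log_2m-k)=\tfrac12(\log_2m)^2+O(\log m).$$

There are fewer than $m$ clusters, which gives the upper bound.

For the lower bound, let $\mathcal H_0$ be a single pair. To form $\mathcal H_t$, join two copies of $\mathcal H_{t-1}$ at a fork, and then attach $2^t$ further pairs one at a time by new forks above it. Then $\mathcal H_t$ has $(t+1)2^{t+1}$ covariates.

Fix any ordering, and suppose that the root of a copy of $\mathcal H_t$ has $q=\bar q$. Along a descent, $\min(a,b)$ never decreases, and each fork increases $\max(a,b)$ by at least $\bar q$. So at the fork joining the two copies of $\mathcal H_{t-1}$ we have $\max(a,b)\ge2^t\bar q$. By (2.2), one of these copies has $q$ equal to this maximum. By induction, $F(\mathcal H_t)\ge2^{t(t+1)/2}$.

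Take the largest $t$ with $(t+1)2^{t+1}\le m$, so that $t=\log_2m-O(\log\log m)$. Adding the remaining covariates as lone covariates above the root changes no labels, and the lower bound follows. ∎

### A.6. Proof of Theorem 3.1

(i) Apply (A.6) to a chain of $h$ proper clusters.

(ii) Each score equals $s'$ or $s''$ with probability $1/2$, so the selection probabilities are equal. Let $J(s,\tilde s)=P(T_i>1/s,\ T_j>1/\tilde s)$. Placing $i$ and $j$ in the same block rather than in different blocks increases $EI_iI_j$ by

$$\tfrac14\{J(s',s')-2J(s',s'')+J(s'',s'')\}=\chi/4,$$

and hence decreases $d_{ij}$ by $\chi/2$. If the smallest cluster containing $i$ and $j$ has depth $t$, they share a block with probability $t/h$. So $d_{ij}$ equals a constant minus $\chi t/(2h)$, which gives the stated margins.

(iii) The permutations preserving $\mathcal H$ act transitively on the pairs whose smallest common cluster has a given depth $t$. Since the model is invariant under these permutations, $d_{ij}$ takes a common value $D_t$ on such pairs.

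Let $A$ and $B$ be sibling clusters of depth $t\ge1$. Choose $i,j$ whose smallest common cluster is $A$, and $k,l$ whose smallest common cluster is $B$. For every realization of the scores, $\{i,j\}$ carries either the two largest or the two smallest of the four scores. Conditionally on the scores, the strict form of Theorem 2.1 gives $d_{ij}+d_{kl}<d_{ik}+d_{jl}$. Averaging yields $2D_t<2D_{t-1}$. Thus $D_0>D_1>\cdots>D_h$, and every margin is positive. ∎
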